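# Trade Networks and the Survival of a Global Currency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear-quadratic model of currency choice of Kikuchi and Pham (2025) without their assumptions of weak network effects and interior choices. Call a currency *global* if every user uses it. For any directed network, any number of currencies and any given liquidity levels, a currency is global in some stable equilibrium if and only if an explicit linear program has a positive value. That equilibrium is unique, and the currency's usage in it is concave in all liquidity levels. When network effects are strong, global status can change hands only through a jump or through a period without a global currency. On gravity networks with bounded home bias, we find all stable equilibria when risk aversion lies between the two largest eigenvalues. Each has exactly one global currency. Below the second eigenvalue, stable currency blocs exist for an open set of trade volumes.

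**Keywords:** global currency; trade network; multiple equilibria; stability; linear programming

**JEL Classification:** C62; C72; D85; E42; F33.

## 1 Introduction

Sterling was the leading currency of world trade before the dollar, and the renminbi is now discussed as a possible successor. Economists disagree about how such transitions work. On one view, network effects leave room for a single currency, which holds its position until the system tips. On another, several currencies can coexist and their shares move gradually (see Eichengreen et al., 2018; Frankel, 2023).

Kikuchi and Pham (2025) address this question with a model in which users on a trade network divide their payments among currencies. They assume that a risk parameter $\beta$ exceeds the spectral radius $r(w)$ of the network, and that every user holds every available currency. Demand is then unique and linear in liquidity. It has no lock-in and no tipping point, and a currency disappears only if its issuer stays out. Lock-in requires $r(w)\ge\beta$. In that range users are at corners, and with three or more currencies the usual lattice methods do not apply. On a general directed network there is no potential function either.

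When can a currency keep its global position, and how does it lose it? Our first result holds for every network, every number of currencies and every pattern of home bias. A currency is global in some stable equilibrium if and only if there is an allocation, not necessarily an equilibrium, at which it is strictly the cheapest at the margin for every user. The equilibrium is then unique and solves a linear program (Theorem 1). The reason is that, as long as everyone uses a currency, best responses are increasing and concave in its *leads* over its rivals.

It follows that the usage of a global currency is concave in all liquidity levels (Theorem 2). If rivals improve at a steady pace, the incumbent's decline never slows while it remains global. When $r(w)\ge\beta$, a stable equilibrium has at most one global currency. A succession therefore involves either a jump or an interregnum.

Our last result gives conditions that exclude the interregnum. Suppose that the network has the gravity form, with largest eigenvalues $\lambda_1>\lambda_2$. If $\lambda_2<\beta<\lambda_1$ and home bias satisfies an explicit bound, then one linear program per currency finds *all* stable equilibria. For generic liquidity levels, almost every initial allocation converges to one of them. If $\beta<\lambda_2$, there are trade volumes for which the world splits into stable blocs (Theorem 3).

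Multiplicity and history dependence are familiar in theories of international money (e.g., Matsuyama et al., 1993; Rey, 2001; Gopinath and Stein, 2021; Abadi et al., 2026). We add an exact survival condition on an arbitrary network.

In the literature on network games, Ballester et al. (2006), Chen et al. (2018) and Parise and Ozdaglar (2019) focus on conditions that make equilibrium unique. Belhaj et al. (2014) allow strong complementarities in one bounded action. Our stability notion follows Bramoullé et al. (2014). The closest model is that of Belhaj and Deroïan (2014), who study specialization and polarization when agents divide a resource between *two* activities, so that the game is supermodular.

The closest precursor of Theorem 3 is Fontan and Altafini (2018). For two unbiased options on a symmetrizable network, they show that the second eigenvalue governs the appearance of equilibria with disagreement. We allow any number of options and individual biases, and we determine the stable equilibria. Models with many options have also been studied by mean-field methods (Lee and Lucas, 2014) and by symmetric bifurcation theory (Franci et al., 2023).

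Our proofs use several known ideas: the solution of certain complementarity problems by linear programming (Mangasarian, 1976; Cottle and Pang, 1978), the theory of monotone and concave dynamics (Hirsch, 1985; Smith, 1986), and convergence through error bounds (Luo and Tseng, 1992). The new step is to find this structure in the many-currency game and to show that it characterizes stability.

Section 2 states the model, and Section 3 characterizes stable equilibria with a global currency. Section 4 derives the implications for rise and fall. Section 5 treats gravity networks. The proofs are in the Appendix.

## 2 A $T$-currency problem

There are users $N=\{1,\dots,n\}$ and currencies $E=\{1,\dots,T\}$, with $n,T\ge2$. User $i$ settles a volume $m_i>0$. The set of allocations is
$$\mathcal X=\Big\{x\in\mathbb R_+^{n\times T}:\ \sum_p x_{ip}=m_i\ \text{ for all } i\Big\}.$$
We write $x_p\in\mathbb R^n$ for the usage of currency $p$, and set $X_p=\sum_i x_{ip}$ and $M=\sum_i m_i$. Inequalities between vectors hold in every coordinate, and $\gg$ means that all of them are strict.

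The network $w$ is a nonnegative matrix with zero diagonal. As in Kikuchi and Pham (2025), user $i$ minimizes
$$\sum_{p\in E}\Big[\frac\beta2x_{ip}^2-x_{ip}\sum_jw_{ij}x_{jp}-f_{ip}x_{ip}\Big].$$
Here $\beta>0$ measures aversion to exchange rate risk, and $f_{ip}$ is the liquidity of currency $p$ for user $i$. Liquidity reflects both issuers' commitments and home bias. Except in Corollary 1, we take $f\in\mathbb R^{n\times T}$ as given.

Put $Q=w-\beta I$. The marginal benefits of currency $p$ form the vector
$$g_p(x)=Qx_p+f_p .$$
An allocation is an equilibrium if and only if each user uses only currencies with the highest marginal benefit.

The best response $B(x)$ is unique. Its $i$th row is the Euclidean projection of $\big((wx_p+f_p)_i/\beta\big)_{p\in E}$ onto user $i$'s simplex, so $B$ is Lipschitz and piecewise affine. Users adjust according to
$$\dot x=B(x)-x. \tag{1}$$
An equilibrium is *stable* if it is asymptotically stable for (1) on $\mathcal X$. That is, paths that start close to it stay close and converge to it.

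**Definition 1.** Currency $p$ is *global* at $x$ if $x_p\gg0$. It is *dominant* at $x$ if $x_p\gg x_q$ for all $q\ne p$.

## 3 The equilibrium

### 3.1 The leads of a currency

Fix a currency $p$. Its *leads* at $x$ are $y(x)=(x_p-x_q)_{q\ne p}$. They determine the allocation, because
$$x_p=\frac1T\Big(m+\sum_{q\ne p}y_q\Big). \tag{2}$$
Define $u_q(y)=(wy_q+f_p-f_q)/\beta$. With $y=y(x)$,
$$g_p(x)-g_q(x)=\beta\,\big(u_q(y)-y_q\big). \tag{3}$$
For $u\in\mathbb R^{n\times(T-1)}$, let
$$\xi_i(u)=\min_{S\subseteq E\setminus\{p\}}\frac{m_i+\sum_{q\in S}u_{iq}}{1+|S|},\qquad P_{iq}(u)=\min\{u_{iq},\xi_i(u)\},$$
and put $F(y)=P(u(y))$.

**Lemma 1.**

(i) *The maps $\xi$, $P$ and $F$ are order-preserving, concave, Lipschitz and bounded above.*

(ii) *For $x\in\mathcal X$, we have $\xi(y(x))=x_p$ and $P(y(x))=y(x)$.*

(iii) *If $\xi(u(y(x)))\ge0$, or if $B_p(x)\gg0$, then $y(B(x))=F(y(x))$.*

Suppose that rival $q$ weakens for a user who holds $p$. The user spreads the released volume equally over the other currencies it holds. The lead of $p$ over those currencies is unchanged, and its lead over $q$ and over unused currencies rises. Thus no lead falls, even though some rivals gain usage.

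### 3.2 The survival margin

**Definition 2.** The *survival margin* of currency $p$ is
$$H_p=\max_{z\in\mathcal X}\ \min_{i\in N,\ q\ne p}\ \big[g_{ip}(z)-g_{iq}(z)\big].$$
An allocation $z$ at which the minimum is positive is a *foothold* for $p$.

The margin is the value of a linear program with $nT+1$ variables.

**Theorem 1.** *Let $w$, $m$, $f$, $\beta$ and $T$ be arbitrary. Currency $p$ is global in some stable equilibrium if and only if $H_p>0$. In that case:*

(i) *There is exactly one such equilibrium, $x^p$. It is the unique solution of*
$$\max_{z\in\mathcal X}\ \sum_i z_{ip}\quad\text{s.t.}\quad g_p(z)\ge g_q(z)\ \text{ for all }q\ne p. \tag{4}$$
*Every feasible $z$ satisfies $y(z)\le y(x^p)$.*

(ii) *If $y(x(0))\ge y(z)$ for some foothold $z$, then $x(t)$ converges exponentially to $x^p$.*

(iii) *For each rival $q$ in use at $x^p$, the subnetwork of its users has spectral radius below $\beta$. In particular, if $r(w)\ge\beta$, then $p$ is the only global currency at $x^p$.*

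Lowering $f_{ip}$ by $s$ for every user lowers $H_p$ by $s$. Hence $H_p$ is exactly the uniform loss of liquidity at which $p$ ceases to be sustainable as a global currency. Part (ii) says that a temporary policy that brings users to a foothold has a permanent effect. Part (iii) confines every rival to a region whose internal network effects are weak.

## 4 Theoretical results

### 4.1 The rise of a dominant currency

**Proposition 1.** *Suppose that $w$ is strongly connected, with Perron vector $v\gg0$, and that $f_1=\dots=f_T$.*

(i) *If $r(w)<\beta$, the only equilibrium has $x_p=m/T$ for all $p$.*

(ii) *If $r(w)>\beta$, then $H_p>0$ for every $p$, and*
$$x^p_p=d+\frac{m-d}{T},\qquad x^p_q=\frac{m-d}{T}\quad(q\ne p),$$
*where $d$ is the greatest solution of $d=\min\{m,wd/\beta\}$. Moreover, $d\ge v\min_i(m_i/v_i)$. Every initial allocation at which $p$ is dominant converges to $x^p$.*

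Once trade integration takes $r(w)$ past $\beta$, an arbitrarily small head start with every user grows into the lead $d$. This lead does not depend on $T$. With $D=\sum_i d_i$, the leader keeps a share of at least $D/M$ against any number of equally liquid rivals.

The bound carries over to the sequential game of Kikuchi and Pham (2025). Issuers $1,\dots,T$ move in turn. Each stays out and gets zero, or chooses $e_p\in[0,1]$ and gets $X_p-kc(e_p)$, where $k\ge0$ and $c>0$.

**Corollary 1.** *Suppose that $w$ is strongly connected, $r(w)>\beta$, and $f_{ip}=\ell_i(e_p)$ with each $\ell_i$ increasing. Suppose that users coordinate on $x^1$ whenever it exists for the available currencies. Then in any pure subgame perfect equilibrium,*
$$X_1\ge D+\frac{M-D}{T}-kc(1).$$

Under weak network effects, two symmetric issuers split the market equally when $k$ is small (Kikuchi and Pham, 2025, Proposition 1). Corollary 1 shows that cheap liquidity does not lead to equal shares when network effects are strong and users favor the incumbent equilibrium.

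### 4.2 The erosion of a global currency

**Theorem 2.** *Fix any $w$, $m$, $\beta$ and $p$, and let $\mathcal F_p=\{f:H_p>0\}$.*

(i) *The set $\mathcal F_p$ is open and convex. It is preserved when $f_p$ rises or any $f_q$ with $q\neq p$ falls.*

(ii) *On $\mathcal F_p$, each usage $x^p_{ip}$ and each lead $x^p_{ip}-x^p_{iq}$ is concave and piecewise affine in $f$. Each is nondecreasing in $f_p$ and nonincreasing in $f_q$ for $q\ne p$.*

(iii) *If $p$ is dominant at $x^p$ and $w'\ge w$, then $H_p>0$ under $w'$, and all leads of $p$ are weakly larger there.*

Suppose that rivals raise their liquidity along a straight line. As long as the incumbent remains global, each step costs it at least as much as the previous one. A linear extrapolation of past losses is therefore a lower bound on future losses. Concavity also determines where a challenge is most effective.

**Corollary 2.** *Let $f\in\mathcal F_p$. Suppose that a fixed budget is spent on raising the numbers $f_{iq}$, $q\ne p$, at constant positive unit costs. Call a plan* bilateral *if it spends everything on one pair $(i,q)$. If some plan makes $H_p\le0$, then a bilateral plan does. Otherwise a bilateral plan minimizes the total usage of $p$ at $x^p$.*

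**Example 1.** Let $n=2$, $m=(1,1)$, $\beta=1$ and $w_{12}=w_{21}=3/2$. Currency 2 has a liquidity advantage $h\ge0$ with user 1 only. Then $H_1>0$ if and only if $h<5/6$. The share of currency 1 is one up to $h=1/2$, and then declines linearly to $11/12$. For $h>5/6$ its share is zero in the only equilibrium.

Now add a third currency with advantage $h$ with user 2 only. By symmetry and convexity, we may look for a foothold at which currency 1 leads each user's favored rival by $a$ and the other rival by $b$. This requires $\frac32b-a>h$, $\frac32a>b$ and, for feasibility, $2b-a\le1$. Since
$$\tfrac32b-a=\tfrac58(2b-a)+\tfrac14\big(b-\tfrac32a\big),$$
we need $h<5/8$, and points near $(a,b)=(1/2,3/4)$ show that this suffices. For $5/8<h<5/6$, the incumbent withstands either challenger alone but not both together.

**Example 2.** Global status is needed even for the signs in Theorem 2. Let $n=2$, $T=3$, $m=(1,1)$, $\beta=w_{21}=1$ and $w_{12}=0$. Let $f_{11}$ and $f_{23}$ be very low, let $f_{13}=s\in[0,1]$, and set all other entries of $f$ to zero. The unique equilibrium has $x_{12}=(1-s)/2$ and $X_1=(1+s)/4$. Currency 1 is not global, and it gains when currency 3 improves.

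### 4.3 Succession

**Corollary 3.** *Let $(w,m,f)$ vary with $s\in[0,1]$, with $r(w)\ge\beta$ throughout. Let $x(s)$ be a stable equilibrium for each $s$. If different currencies are global at $x(0)$ and $x(1)$, then either $x(\cdot)$ is discontinuous or some $x(s)$ has no global currency.*

Under strong network effects, the old and the new currency are never both global in the same stable equilibrium.

## 5 Gravity networks and currency blocs

A *gravity network* is a strongly connected network of the form $w_{ij}=\alpha_i\alpha'_j\tau_{ij}$, with $\alpha,\alpha'\gg0$ and $\tau$ symmetric. This class allows bilateral imbalances and includes all connected undirected networks.

With $\pi_i=\alpha'_i/\alpha_i$, the matrix $w$ is self-adjoint for the inner product $\langle a,b\rangle=\sum_i\pi_ia_ib_i$, whose norm we write $\|\cdot\|$. Its eigenvalues are real, with $r(w)=\lambda_1>\lambda_2\ge\cdots$. Normalize the Perron vector by $\|v\|=1$, and define
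$$\delta_i=\max_{p,q}|f_{ip}-f_{iq}|,\qquad \omega_i=\Big(\sum_j\frac{w_{ij}^2}{\pi_j}-\lambda_1^2v_i^2\Big)^{1/2}.$$
Here $\delta_i$ is user $i$'s bias among currencies. The number $\omega_i$ measures how far its links depart from the best rank-one approximation of the network. For $\beta>\lambda_2$, put
$$\eta_i=\frac1\beta\Big(\delta_i+\frac{\omega_i\|\delta\|}{\beta-\lambda_2}\Big),\qquad \mu_i=\frac{m_i-(T-1)\eta_i}{T}.$$
We say that *bias is moderate* if $\mu\gg0$. This always holds when the currencies are equally liquid.

**Theorem 3.** *Let $w$ be a gravity network. Suppose that $\lambda_2<\beta<\lambda_1$ and that bias is moderate.*

(i) *In every equilibrium, some currency $p$ satisfies $x_p\ge\mu$.*

(ii) *The stable equilibria are exactly the allocations $x^p$ with $H_p>0$. Each has exactly one global currency. Any two of them differ by at least $\min_i\mu_i$ in some coordinate.*

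(iii) *Every path of (1) converges. If no $H_p$ equals zero, then the path from almost every initial allocation converges to a stable equilibrium.*

*Conversely, suppose that $\beta<\lambda_2$. Then there is a nonempty open set of pairs $(m,f)$, containing pairs with equally liquid currencies, for which some stable equilibrium has no global currency.*

The condition in (iii) holds for almost every $f$, since a uniform shift of $f_p$ shifts $H_p$ by the same amount.

For equally liquid currencies on a gravity network, there are thus three regimes.

| Risk aversion | Stable equilibria |
|---|---|
| $\beta>\lambda_1$ | One, with equal shares |
| $\lambda_2<\beta<\lambda_1$ | Exactly $T$, each with one dominant currency, for all trade volumes |
| $\beta<\lambda_2$ | Those $T$, and also currency blocs for some trade volumes |

In the middle regime with moderate bias there is no interregnum, so every succession is a jump. Note also that scaling up all links raises both eigenvalues when $\lambda_2>0$. Integration then first creates dominance and later makes blocs possible.

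**Example 3.** Take the complete network $w_{ij}=r/(n-1)$ for $i\ne j$, with $T=2$, $m_i=1$ and $\delta_i=h$. Then $\eta_i=(h/\beta)(1+O(n^{-1/2}))$. For large $n$, any fixed $h<\beta$ is moderate.

This bound is asymptotically sharp. If half of the users favor each currency by $h>\beta+r/(n-1)$, it is a stable equilibrium for everyone to use only their favorite.

If instead all users favor currency 2, then $H_1=r-\beta-h$. For $\beta<r<2\beta$ and large $n$, the incumbent therefore falls inside the range covered by Theorem 3.

## 6 Conclusion

In the model of Kikuchi and Pham (2025), one linear program decides whether a currency can be global in a stable equilibrium, and a second computes its usage. This holds on any network and for any number of rivals. The incumbent's losses to steadily improving rivals never slow while it remains global. Under strong network effects, it is replaced only through a jump or an interregnum.

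Our arguments rely on quadratic costs. We have not classified the stable equilibria without a global currency, which can arise outside the conditions of Theorem 3. For the issuers' game under strong network effects, we have given a bound on the first mover's usage and leave a full solution open.

## Appendix: Proofs

**Proof of Lemma 1.** Each coordinate of $\xi$, $P$ and $F$ is a minimum of finitely many affine functions with nonnegative slopes. One of these functions is the constant $m_i$. This gives (i).

The function
$$s\mapsto s+\sum_{q\ne p}(s-u_{iq})^+=\max_{S\subseteq E\setminus\{p\}}\Big[(1+|S|)s-\sum_{q\in S}u_{iq}\Big]$$
is strictly increasing. Hence $\xi_i(u)$ is the unique solution of
$$s+\sum_{q\ne p}(s-u_{iq})^+=m_i. \tag{5}$$
For $u=y(x)$ the solution is $s=x_{ip}$, and $y_{iq}\le x_{ip}$. This gives (ii).

Now let $u=u(y(x))$. By the Kuhn–Tucker conditions, $B_{ip}=s^+$ and $B_{iq}=(s-u_{iq})^+$, where $s$ makes these numbers sum to $m_i$. Under either hypothesis of (iii), we have $s=\xi_i(u)\ge0$. Then $B_{ip}-B_{iq}=\min\{u_{iq},s\}$. ∎

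The next lemma collects the facts we need about monotone concave dynamics.

**Lemma 2.** *Let $F:\mathbb R^K\to\mathbb R^K$ be order-preserving, concave, Lipschitz and bounded above. Let $\psi_t$ be the flow of $\dot y=F(y)-y$.*

(i) *Each $\psi_t$, $t\ge0$, is order-preserving and concave. The path $\psi_t(y)$ is nondecreasing if $y\le F(y)$ and nonincreasing if $y\ge F(y)$.*

*Suppose further that $a\ll F(a)$ for some $a$.*

(ii) *There is a fixed point $y^*$ such that $y\le F(y)$ implies $y\le y^*$.*

(iii) *Every $a$ with $a\ll F(a)$ satisfies $a\ll y^*$. For each such $a$, there are a norm $|\cdot|$ and $\theta>0$ such that, for all $y\ge a$ and $t\ge0$,*
$$\psi_t(y)\ge a,\qquad |\psi_t(y)-y^*|\le e^{-\theta t}|y-y^*|.$$

(iv) *The set $Z$ of points whose paths converge to a limit other than $y^*$ has measure zero.*

**Proof.** (i) For $0<\Delta\le1$, the Euler map $y\mapsto(1-\Delta)y+\Delta F(y)$ is order-preserving and concave, and so are its iterates. Its orbit from $y$ is nondecreasing if $y\le F(y)$ and nonincreasing if $y\ge F(y)$. Let $\Delta\to0$.

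(ii) The set $\{y:y\le F(y)\}$ is nonempty and bounded above. Its coordinatewise supremum $y^*$ satisfies $y^*\le F(y^*)$. Then $F(y^*)$ also belongs to the set, so $F(y^*)=y^*$.

(iii) We have $y^*\ge F(a)\gg a$. Put $h=y^*-a$ and $|y|=\max_k|y_k|/h_k$. Choose $\theta\in(0,1]$ with $F(a)\ge a+\theta h$. Concavity gives
$$F(y^*-sh)\ge y^*-s(1-\theta)h\quad(0\le s\le1),$$
$$F(y^*+sh)\le y^*+s(1-\theta)h\quad(s\ge0).$$
The second inequality holds because $y^*$ lies on the segment from $a$ to $y^*+sh$.

If $y\ge a$ and $s=|y-y^*|$, then $y^*-\min\{s,1\}h\le y\le y^*+sh$. Hence $|F(y)-y^*|\le(1-\theta)|y-y^*|$. By (i), $\psi_t(y)\ge\psi_t(a)\ge a$. Now apply Gronwall's inequality to
$$\psi_t(y)=e^{-t}y+\int_0^te^{-(t-s)}F(\psi_s(y))\,ds. \tag{6}$$

(iv) Let $y\in Z$ have limit $\bar y$, which is a fixed point, and let $y'\gg y$. For small $\varepsilon>0$, we have $y'\ge(1-\varepsilon)y+\varepsilon y^*$. By (i),
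$$\psi_t(y')\ge(1-\varepsilon)\psi_t(y)+\varepsilon y^*.$$
Since $y^*\gg a$, the right side eventually exceeds $a'=(1-\varepsilon)\bar y+\varepsilon a$. Concavity gives $a'\ll F(a')$, so $\psi_t(y')\to y^*$ by (iii). Thus each line in the direction $\mathbf 1$ meets the Borel set $Z$ at most once. Fubini's theorem completes the proof. ∎

**Proof of Theorem 1.**

*Step 1: sufficiency and convergence.* Let $z$ be a foothold. By (3), $y(z)\ll u(y(z))$. Choose $\varepsilon>0$ so small that $a=y(z)-\varepsilon\mathbf 1$ satisfies $u(a)\ge y(z)$. By Lemma 1, every $y\ge a$ satisfies
$$F(y)\ge P(y(z))=y(z)\gg a,\qquad \xi(u(y))\ge z_p\ge0. \tag{7}$$
Thus Lemma 2 applies. By (5) and (7), for $y\ge a$ the vector $F(y)$ is the lead vector of an allocation, namely $x_{ip}=\xi_i$ and $x_{iq}=(\xi_i-u_{iq})^+$. In particular, $y^*=y(x^p)$ for some $x^p\in\mathcal X$, which does not depend on $z$. By Lemma 1(iii), $x^p$ is an equilibrium.

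Let $x(0)\in\mathcal X$ satisfy $y(x(0))\ge a$. The path $\psi_t(y(x(0)))$ stays above $a$, and by (6) it stays in the convex set $y(\mathcal X)$. By Lemma 1(iii), it is the path of leads under (1). Lemma 2(iii) now gives part (ii) of the theorem. It also gives stability, because $y^*\gg a$.

Footholds form a relatively open subset of $\mathcal X$, so some foothold has $z_p\gg0$. By (2) and $y^*\ge y(z)$, we get $x^p_p\ge z_p\gg0$.

*Step 2: the linear program.* If $z$ is feasible in (4), then $y(z)\le u(y(z))$. Hence $y(z)=P(y(z))\le F(y(z))$, and so $y(z)\le y^*$. The allocation $x^p$ is feasible, since $y^*=P(u(y^*))\le u(y^*)$. By (2), the objective is strictly increasing in every lead. Therefore $x^p$ is the unique solution.

*Step 3: necessity and uniqueness.* Let $\bar x$ be a stable equilibrium with $\bar x_p\gg0$. Let $B^\varepsilon$ be the best response when $f_{ip}$ is lowered by $\beta\varepsilon$ for every $i$. Then $B^\varepsilon\to B$ uniformly as $\varepsilon\to0$. Choose a closed ball $V$ around $\bar x$ in $\mathcal X$ on which $B^\varepsilon_p\gg0$ for all small $\varepsilon\ge0$.

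We use the standard fact that asymptotic stability withstands small persistent perturbations. By stability and compactness, there are a smaller closed ball $U$ around $\bar x$ and a time $t_0>0$ with two properties. Paths of (1) from $U$ stay within half the radius of $V$, and at time $t_0$ they are within half the radius of $U$. By Gronwall's inequality, for small $\varepsilon>0$ the paths of $\dot x=B^\varepsilon(x)-x$ from $U$ stay in $V$ up to time $t_0$ and are in $U$ at time $t_0$. By repetition, they stay in $V$ forever.

By Lemma 1(iii), the leads along the perturbed path from $\bar x$ solve $\dot y=F^\varepsilon(y)-y$, where $F^\varepsilon(y)=P(u(y)-\varepsilon\mathbf 1)$. At the start,
$$F^\varepsilon(y(\bar x))\le F(y(\bar x))=y(\bar x).$$
By Lemma 2(i), the leads are nonincreasing. They converge to a fixed point $y(z)$ of $F^\varepsilon$ with $z\in V$. This point satisfies
$$y(z)\le u(y(z))-\varepsilon\mathbf 1 .$$
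So $z$ is a foothold, and $H_p>0$. Since $y(\bar x)\ge y(z)$, Step 1 shows that the constant path at $\bar x$ converges to $x^p$. Hence $\bar x=x^p$.

*Step 4: the rivals.* Let $S$ be the set of users of $q$ at $x^p$, and let $w_S$ be the corresponding principal submatrix. For a foothold $z$, put $h=y^*_q-y_q(z)\ge0$. For $i\in S$, the difference $g_{ip}-g_{iq}$ is zero at $x^p$ and positive at $z$. Hence $(wh)_i<\beta h_i$. It follows that $h_S\gg0$ and $w_Sh_S\ll\beta h_S$, so $r(w_S)<\beta$. ∎

**Proof of Proposition 1.** (i) Equal shares form an equilibrium. Projections are nonexpansive, so the rows of $B$ satisfy
$$|B_i(x)-B_i(x')|_2\le\frac1\beta\sum_jw_{ij}\,|x_j-x'_j|_2,$$
where subscripts here denote users. Thus $B$ is a contraction with modulus $r(w)/\beta$ in the norm $\max_i|x_i|_2/v_i$. The equilibrium is therefore unique and stable.

(ii) For $0<\varepsilon\le\min_i m_i/v_i$, there is an allocation at which $p$ leads every rival by $\varepsilon v$. At this allocation,
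$$g_p-g_q=\varepsilon\,(r(w)-\beta)\,v\gg0,$$
so it is a foothold. Theorem 1 gives $H_p>0$, the lower bound on the leads and, by taking $\varepsilon$ small, the convergence claim.

The map $F$ commutes with permutations of the rivals. Its greatest fixed point therefore has the same lead $d$ over each rival. On such vectors, $F$ acts as $d\mapsto\min\{m,wd/\beta\}$. The formulas follow from (2). ∎

**Proof of Theorem 2.** The function $g$ is jointly linear in $(z,f)$. A convex combination of footholds is thus a foothold for the same combination of liquidity levels. A foothold also remains one after a small change in $f$, a rise in $f_p$ or a fall in $f_q$. This proves (i).

By Theorem 1(i) and (2), each quantity in (ii) is the maximum of a linear function over the feasible set of (4). The right-hand sides of that program are affine in $f$, so the maximum is concave and piecewise affine in $f$. The feasible set grows when $f_p$ rises or $f_q$ falls. This proves (ii).

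For (iii), let $z$ be a foothold. For small $\varepsilon>0$, the allocation $(1-\varepsilon)x^p+\varepsilon z$ is a foothold with positive leads. At any allocation with nonnegative leads, replacing $w$ by $w'$ weakly raises $g_p-g_q$. Hence this foothold remains one under $w'$, and $x^p$ remains feasible in (4). Apply Theorem 1(i). ∎

**Proof of Corollary 1.** Suppose that issuer 1 chooses $e_1=1$ and that $T'\le T$ currencies end up available. If $T'=1$, then $X_1=M$. Otherwise $f_1\ge f_q$ for all available $q$. Proposition 1 and Theorem 2 then give $H_1>0$ and $X_1\ge D+(M-D)/T'$. Issuer 1 can therefore guarantee the payoff $D+(M-D)/T-kc(1)$. Its equilibrium usage is at least its equilibrium payoff. ∎

**Proof of Corollary 2.** The plans form a simplex whose vertices are the bilateral plans. If all vertices lead to points of the convex set $\mathcal F_p$, then all plans do. In that case total usage is concave on the simplex and attains its minimum at a vertex. ∎

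**Proof of Corollary 3.** Suppose that $x(\cdot)$ is continuous. The sets $\{s:x_p(s)\gg0\}$, $p\in E$, are open in $[0,1]$. They are disjoint by Theorem 1(iii), and two of them are nonempty. Since $[0,1]$ is connected, they do not cover it. ∎

**Proof of Theorem 3.**

*Part (i).* Let $x$ be an equilibrium, and let $p$ maximize $\langle v,x_p\rangle$. Fix $q\ne p$. Write $x_p-x_q=a-b$, where $a,b\ge0$ have disjoint supports. We claim that $b\le\eta$, and may assume $b\ne0$.

A user with $a_i>0$ uses $p$, and a user with $b_i>0$ uses $q$. Hence
$$(Q(a-b))_i\ge-\delta_i\ \text{ if }a_i>0,\qquad (Q(a-b))_i\le\delta_i\ \text{ if }b_i>0. \tag{8}$$
Let $\gamma=\langle a,Qb\rangle=\langle a,wb\rangle\ge0$. By (8) and self-adjointness,
$$\langle a,Qa\rangle\ge\gamma-\langle\delta,a\rangle,\qquad \langle b,Qb\rangle\ge\gamma-\langle\delta,b\rangle.$$
Put $\theta=\langle v,b\rangle/\langle v,a\rangle\in(0,1]$ and $\zeta=\theta a-b$. Since $\theta^2a_i+b_i\le|\zeta_i|$,
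$$\langle\zeta,Q\zeta\rangle\ge(1-\theta)^2\gamma-\langle\delta,\theta^2a+b\rangle\ge-\|\delta\|\,\|\zeta\|.$$
As $\zeta$ is orthogonal to $v$, we also have $\langle\zeta,Q\zeta\rangle\le-(\beta-\lambda_2)\|\zeta\|^2$. Therefore
$$\|\zeta\|\le\frac{\|\delta\|}{\beta-\lambda_2}.$$

The number $(w\zeta)_i$ is the inner product of $\zeta$ with $(w_{ij}/\pi_j)_j$. The component of this vector orthogonal to $v$ has norm $\omega_i$, so $|(w\zeta)_i|\le\omega_i\|\zeta\|$. If $b_i>0$, then (8) and $a-b\ge\zeta$ give
$$\beta b_i\le\delta_i-(w(a-b))_i\le\delta_i-(w\zeta)_i\le\beta\eta_i .$$
This proves the claim. Thus $x_q\le x_p+\eta$ for every $q\ne p$. Summing over currencies gives $m\le Tx_p+(T-1)\eta$, that is, $x_p\ge\mu$.

*Part (ii).* By (i), every equilibrium has a global currency. Theorem 1 then gives the first two claims. For $p\ne q$, some user $i$ has $x^p_{iq}=0$. At $x^q$, the currency in (i) must be $q$, so $x^q_{iq}\ge\mu_i$.

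*Part (iii): convergence.* Extend the inner product to allocations by summing over currencies. The function
$$\Phi(x)=\sum_p\Big[\tfrac12\langle x_p,Qx_p\rangle+\langle f_p,x_p\rangle\Big]$$
has gradient $g$, and $B(x)$ is the projection of $x+g(x)/\beta$ onto $\mathcal X$. Along a path of (1), therefore,
$$\langle g(x)-\beta\dot x,\ z-B(x)\rangle\le0\qquad\text{for all }z\in\mathcal X. \tag{9}$$
Taking $z=x$ gives $\dot\Phi\ge\beta\|\dot x\|^2$. Hence $\Phi$ increases to a limit $\Phi_\infty$. Since $\dot x$ is square integrable and Lipschitz in time, $\dot x\to0$.

Let $\mathcal E$ be the set of equilibria, which is nonempty by Brouwer's theorem. Cover $\mathcal X$ by finitely many polytopes on which $B$ is affine. Hoffman (1952) shows that the distance to the solution set of a consistent system of linear inequalities is at most a constant times the violation. Apply this on each polytope that meets $\mathcal E$, and use compactness on the others. We obtain a constant $C$ with
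$$\operatorname{dist}(x,\mathcal E)\le C\,\|B(x)-x\|\qquad\text{on }\mathcal X. \tag{10}$$

The set $\mathcal E$ is a finite union of polytopes. At an interior point of a segment in $\mathcal E$, the equilibrium conditions make the derivative of $\Phi$ nonpositive in both directions. Hence $\Phi$ is constant on each polytope and takes finitely many values on $\mathcal E$.

Let $\hat x(t)$ be an equilibrium nearest to $x(t)$. By (10), $\Phi(\hat x(t))\to\Phi_\infty$, so $\Phi(\hat x(t))=\Phi_\infty$ for large $t$. For such $t$, (9) and (10) give constants $C_1,C_2$ with
$$\begin{aligned}\Phi_\infty-\Phi(x)&\le\langle g(x),\dot x\rangle+\langle g(x),\hat x-B(x)\rangle+C_1\|\hat x-x\|^2\\&\le\dot\Phi+\beta\|\dot x\|\,\|\hat x-B(x)\|+C_1\|\hat x-x\|^2\ \le\ C_2\dot\Phi .\end{aligned}$$
So $\Phi_\infty-\Phi(x(t))$ decays exponentially. By the Cauchy–Schwarz inequality,
$$\int_t^{t+1}\|\dot x\|\,ds\le\Big(\frac{\Phi_\infty-\Phi(x(t))}{\beta}\Big)^{1/2}.$$
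The path thus has finite length and converges to an equilibrium.

*Part (iii): the limit.* Suppose that no $H_p$ is zero and that the limit $\bar x$ is not stable. By (i), some $p$ is global at $\bar x$. Then $g_p(\bar x)\ge g_q(\bar x)$ for all $q$, so $H_p\ge0$. Hence $H_p>0$, and $\bar x\ne x^p$.

From some integer time $j$ on, $B_p(x(t))\gg0$, so the leads of $p$ follow the flow of Lemma 2. By Lemma 2(iv), $y(x(j))$ lies in a null set that depends only on $p$. By Gronwall's inequality, the map $x(0)\mapsto x(j)$ has a Lipschitz inverse on its image. Preimages of null sets under this map are therefore null. Take the union over $p$ and $j$.

*The converse.* Let $d$ be an eigenvector for $\lambda_2>\beta$. It is orthogonal to $v$, so it has entries of both signs. It satisfies
$$d_i\,(Qd)_i>0\qquad\text{whenever }d_i\ne0. \tag{11}$$
We first remove any zero entries. If there is one, strong connectedness gives $i$ and $j$ with $d_i=0$, $d_j\ne0$ and $w_{ij}>0$. Perturb $d_j$ slightly, if necessary, so that $(wd)_i\ne0$. Then give $d_i$ a sufficiently small value with the sign of $(wd)_i$. This preserves (11) and enlarges the support. After finitely many steps, $d$ has no zero entry.

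Set $m_i=|d_i|$ and $f_1=\dots=f_T$. Let users with $d_i>0$ use only currency 1, and let the others use only currency 2. For a user with $d_i>0$,
$$g_{i1}-g_{i2}=(Qd)_i>0,\qquad g_{i2}-g_{iq}=(wx_2)_i\ge0\quad(q\ge3).$$
The case $d_i<0$ is symmetric. Every user's currency is thus strictly best at the margin. This remains true for all nearby $(m,f)$ under the same assignment of users to currencies. Hence $B$ is constant near this allocation, which is therefore a stable equilibrium. No currency is global in it. ∎
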